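\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\JQ}{J^*_{\mathrm{QCQP}}}
\newcommand{\JS}{J^*_{\mathrm{SDP}}}

\title{\LARGE \bf On Quadratic Control Lyapunov Functions and Constant
Control for Bilinear Systems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic control Lyapunov functions (CLFs) are a standard design tool for
the homogeneous bilinear models produced by Koopman-based learning. Hanna,
Hoischen, Hirche and Lederer proved that such a model, with unconstrained
inputs, has a quadratic CLF exactly when a constant input stabilizes it,
provided that a semidefinite relaxation is exact or that there is only one
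input. Their proof relies on the semidefinite Farkas lemma and, for one
input, on Pataki's rank bound. We prove both statements by one elementary
argument. We subtract the squared control coefficients from the drift term
of the Lyapunov derivative, maximize the result, and expand a square. The
stabilizing input is minus the vector of control coefficients at the
maximizer. The argument needs no separation or duality theorem, no rank
bound, and no convexity theorem for quadratic maps.
\end{abstract}

\section{Introduction}

Koopman operator methods approximate nonlinear control-affine dynamics by
bilinear models that can be learned from data
\cite{bevanda2021,goswami2017}. Controllers for these models are often built
from a quadratic control Lyapunov function (CLF), since such a function is
described by a single matrix \cite{huang2018,strasser2025}. It is therefore
important to know which models have one.

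Hanna, Hoischen, Hirche and Lederer \cite{hanna2026} express the CLF property
through a quadratically constrained quadratic program (QCQP) and relax it to
a semidefinite program (SDP). Their main theorem states that, if the
relaxation is exact, a quadratic CLF exists if and only if some constant
input is stabilizing. The input is supplied by the semidefinite Farkas lemma
\cite[Lemma~6.3.3]{lovasz2003}. For single-input systems, they deduce
exactness from Pataki's bound on the rank of extreme points
\cite{pataki1998}.

The single-input statement also follows from the classical lemma of Finsler
\cite{finsler1937}: if one quadratic form is negative at all nonzero zeros of
another, then adding a suitable multiple of the second makes the first
negative definite. This lemma has been proved many times (see the references
in \cite{flores2015}). A standard route combines Dines' theorem, that the
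joint range of two quadratic forms is convex \cite{dines1941}, with a
separating hyperplane \cite{wang2026}. Whether one cites Farkas or Finsler,
the work of finding the input takes place inside the cited result.

We find the input directly. A penalized Lyapunov derivative attains its
maximum, and expanding it at the maximizer gives one inequality. One
substitution in this inequality proves the main theorem of \cite{hanna2026}
under the same exactness assumption. A second substitution proves the
single-input statement without passing through the SDP. The only existence
result needed for the input is that a continuous function has a maximum on a
nonempty compact set.

The ingredients have precedents. Reading a multiplier from the optimizer of a
quadratic penalty is the idea behind McShane's proof of the multiplier rule
\cite{mcshane1973}. It also underlies the least-squares proofs of linear
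theorems of the alternative \cite{dax1997,contesse2017} and the nearest-point
proof of the separation theorem. Our second substitution is close to the
arguments that characterize global optima of trust-region problems
\cite{more1993} and double-well quartics \cite{xia2014}. Our contribution is
the choice of a maximization problem that serves both statements and returns
the input itself, with no limit in a penalty parameter and no normalization
of multipliers.

Section~\ref{sec:background} recalls the model and Section~\ref{sec:problem}
states the problem. Section~\ref{sec:main} gives the proofs and compares them
with the earlier ones. Section~\ref{sec:conclusion} summarizes.

\section{Koopman Operator Background}\label{sec:background}

A Koopman model of a control-affine system tracks a vector $\bm z$ of $N$
observables of the state.\footnote{\textbf{Notation:} Bold letters denote real
vectors and matrices, $\|\cdot\|$ is the Euclidean norm or the induced matrix
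norm, and $\bm e_j$ is the $j$-th coordinate vector. The relations
$\bm Q\succ\bm 0$ and $\bm Z\succeq\bm 0$ indicate symmetric positive definite
and positive semidefinite matrices.} Projecting the Lie derivatives along the
drift and control vector fields onto the span of these observables yields the
homogeneous bilinear system
\begin{align}\label{eq:sys}
 \dot{\bm z}=\bm A\bm z+\sum_{i=1}^m u_i\bm B_i\bm z,
 \quad \bm z\in\R^N,\ \bm u\in\R^m.
\end{align}
The origin of the model plays no role below. The matrices
$\bm A,\bm B_i\in\R^{N\times N}$ are arbitrary and, as in \cite{hanna2026},
the input is unconstrained.

\section{Problem Formulation}\label{sec:problem}

For $\bm Q\succ\bm 0$, the derivative of
$V_{\bm Q}(\bm z)=\frac12\bm z^\top\bm Q\bm z$ along \eqref{eq:sys} is
\begin{align}\label{eq:Vdot}
 \dot V_{\bm Q}(\bm z,\bm u)
 =\bm z^\top\bm Q\bm A\bm z+\sum_{i=1}^m u_i\,\bm z^\top\bm Q\bm B_i\bm z.
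\end{align}

\begin{definition}[Quadratic CLF]
The function $V_{\bm Q}$ is a CLF if for each $\bm z\neq\bm 0$ there is an
input $\bm u\in\R^m$ with $\dot V_{\bm Q}(\bm z,\bm u)<0$.
\end{definition}

\begin{definition}[Constant stabilizing controller]
A vector $\bm u\in\R^m$ is a constant stabilizing controller if the linear
system with matrix $\bm A_{\bm u}:=\bm A+\sum_i u_i\bm B_i$ is asymptotically
stable.
\end{definition}

A CLF allows a different input at each state. The problem is to find one
input that works at all states.

\section{Constant Control from One Maximization}\label{sec:main}

Section~\ref{sec:programs} recalls the two programs of \cite{hanna2026}, and
Section~\ref{sec:penalty} proves our only lemma. We apply it to the main
theorem in Section~\ref{sec:constant} and to single-input systems in
Section~\ref{sec:single}. The discussion in Section~\ref{sec:discussion} is
not used in the proofs.

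\subsection{The QCQP and Its Relaxation}\label{sec:programs}

Fix $\bm Q\succ\bm 0$ and collect the control coefficients in the linear map
\begin{align}
 \bm b(\bm Z):=\big(\tr(\bm Q\bm B_i\bm Z)\big)_{i=1}^m\in\R^m.
\end{align}
Let $\mathcal C$ be either of the closed cones
\begin{align*}
 \mathcal P_1:=\{\bm z\bm z^\top\mid\bm z\in\R^N\},\qquad
 \mathcal P:=\{\bm Z\mid\bm Z\succeq\bm 0\},
\end{align*}
and define
\begin{equation}\label{eq:J}
\begin{aligned}
 J(\mathcal C):=\max_{\bm Z\in\mathcal C}\ &\tr(\bm Q\bm A\bm Z)\\
 \text{s.t. }&\tr(\bm Z)=1,\quad \bm b(\bm Z)=\bm 0.
\end{aligned}
\end{equation}
The feasible set is compact, because the entries of a positive semidefinite
matrix are bounded in modulus by its trace. If it is empty, we put
$J(\mathcal C)=-\infty$. The QCQP and the SDP of \cite{hanna2026} have the
values $\JQ:=J(\mathcal P_1)$ and $\JS:=J(\mathcal P)$. We call $\bm Q$
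\emph{SDP-exact} if these values agree, as they do whenever the SDP has a
maximizer of rank one.

If $\bm z\bm z^\top$ is a maximizer of the QCQP, then
$\dot V_{\bm Q}(\bm z,\bm u)=\JQ$ for every $\bm u$. Hence
\begin{align}\label{eq:neg}
 V_{\bm Q}\text{ is a CLF}\quad\Longrightarrow\quad\JQ<0.
\end{align}

\subsection{A Penalized Lyapunov Derivative}\label{sec:penalty}

Given a margin $\epsilon\in\R$ and an input $\bm u\in\R^m$, define the linear
functions
\begin{align}
 a(\bm Z)&:=\tr(\bm Q\bm A\bm Z)+\epsilon\tr(\bm Z),\\
 \ell_{\bm u}(\bm Z)&:=a(\bm Z)+\bm u^\top\bm b(\bm Z).
\end{align}
By \eqref{eq:Vdot}, the descent condition that we are after reads
\begin{align}\label{eq:goal}
 \ell_{\bm u}(\bm z\bm z^\top)
 =\dot V_{\bm Q}(\bm z,\bm u)+\epsilon\|\bm z\|^2\le0
 \quad\forall\bm z\in\R^N.
\end{align}
For $\epsilon>0$, it gives
$\dot V_{\bm Q}\le-2\epsilon V_{\bm Q}/\|\bm Q\|$, so that $\bm u$ is a
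constant stabilizing controller.

\begin{lemma}\label{lem:key}
Let $\mathcal C\in\{\mathcal P_1,\mathcal P\}$ and $\epsilon<-J(\mathcal C)$.
Then
\begin{align}
 F(\bm Z):=a(\bm Z)-\tfrac12\|\bm b(\bm Z)\|^2
\end{align}
has a maximizer $\bm Z_*$ on $\mathcal C$, and the input
$\bm u:=-\bm b(\bm Z_*)$ satisfies
\begin{align}\label{eq:key}
 \ell_{\bm u}(\bm D)\le\tfrac12\|\bm b(\bm D)\|^2
 \quad\text{whenever }\bm Z_*+\bm D\in\mathcal C.
\end{align}
\end{lemma}

\begin{proof}
Since $J(\mathcal C)+\epsilon<0$, the map $\bm b$ has no zero on the compact
set $\mathcal K:=\{\bm Z\in\mathcal C\mid\tr(\bm Z)=1,\ a(\bm Z)\ge0\}$. Thus
$2a/\|\bm b\|^2\le R$ on $\mathcal K$ for some $R>0$. If $\bm Z\in\mathcal C$
has trace one, $\tau>0$, and
\begin{align*}
 F(\tau\bm Z)=\tau a(\bm Z)-\tfrac12\tau^2\|\bm b(\bm Z)\|^2\ge0,
\end{align*}
then $\bm Z\in\mathcal K$ and $\tau\le R$. The part of $\mathcal C$ where
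$F\ge0$ is therefore compact. It contains $\bm 0$, so a maximizer $\bm Z_*$
exists. Expanding the square gives
\begin{align*}
 F(\bm Z_*+\bm D)-F(\bm Z_*)
 =\ell_{\bm u}(\bm D)-\tfrac12\|\bm b(\bm D)\|^2,
\end{align*}
and \eqref{eq:key} follows from maximality.
\end{proof}

The construction has a control interpretation. Apart from the margin,
$F(\bm z\bm z^\top)$ is the Lyapunov derivative under the classical quadratic
feedback $-\frac12\bm b(\bm z\bm z^\top)$ \cite{jurdjevic1978,gutman1981}. We
evaluate this feedback at its worst point in $\mathcal C$, double it, and hold
it fixed.

\subsection{Constant Control}\label{sec:constant}

We need the exactness assumption of \cite{hanna2026} for one CLF only.

\begin{assumption}\label{ass:exact}
If \eqref{eq:sys} has quadratic CLFs, then at least one of them has an
SDP-exact matrix $\bm Q$.
\end{assumption}

\begin{theorem}[{\cite[Theorem~1]{hanna2026}}]\label{thm:main}
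Let Assumption~\ref{ass:exact} hold. Then system \eqref{eq:sys} has a
quadratic CLF if and only if it has a constant stabilizing controller.
\end{theorem}

\begin{proof}
Sufficiency is Lyapunov's classical construction and needs no assumption. If
$\bm u$ is stabilizing, then $e^{t\bm A_{\bm u}}$ decays exponentially. The
matrix
$\bm Q=\int_0^\infty e^{t\bm A_{\bm u}^\top}e^{t\bm A_{\bm u}}\,\mathrm dt
\succ\bm 0$ satisfies $\bm A_{\bm u}^\top\bm Q+\bm Q\bm A_{\bm u}=-\bm I$, so
$\dot V_{\bm Q}(\bm z,\bm u)=-\frac12\|\bm z\|^2$.

For necessity, let $V_{\bm Q}$ be a CLF with $\bm Q$ SDP-exact. By
\eqref{eq:neg}, we can choose $0<\epsilon<-\JQ=-\JS$. Apply
Lemma~\ref{lem:key} with $\mathcal C=\mathcal P$. For all $\bm z\in\R^N$ and
$t>0$ we have $\bm Z_*+t\bm z\bm z^\top\in\mathcal P$, so \eqref{eq:key} gives
\begin{align*}
 \ell_{\bm u}(\bm z\bm z^\top)\le\tfrac t2\|\bm b(\bm z\bm z^\top)\|^2.
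\end{align*}
Letting $t\to0$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Single-Input Systems}\label{sec:single}

For $m=1$, both $u$ and $b$ are scalars. We can then work on $\mathcal P_1$
and dispense with Assumption~\ref{ass:exact}.

\begin{theorem}[{\cite[Lemma~4 and Theorem~1]{hanna2026}}]\label{thm:single}
For $m=1$, system \eqref{eq:sys} has a quadratic CLF if and only if it has a
constant stabilizing controller.
\end{theorem}

\begin{proof}
Sufficiency was shown above. For necessity, let $V_{\bm Q}$ be a CLF, choose
$0<\epsilon<-\JQ$ by \eqref{eq:neg}, and apply Lemma~\ref{lem:key} with
$\mathcal C=\mathcal P_1$. Write $\bm Z_*=\bm w\bm w^\top$. For a unit vector
$\bm z$, put $\bm Z=\bm z\bm z^\top$ and
$\bm H=\bm w\bm z^\top+\bm z\bm w^\top$. For all $t\in\R$,
\begin{align*}
 \bm Z_*+t\bm H+t^2\bm Z=(\bm w+t\bm z)(\bm w+t\bm z)^\top\in\mathcal P_1,
\end{align*}
so \eqref{eq:key} gives
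\begin{align*}
 t\,\ell_u(\bm H)+t^2\ell_u(\bm Z)
 \le\tfrac12t^2\big(b(\bm H)+t\,b(\bm Z)\big)^2.
\end{align*}
Small $t$ of either sign force $\ell_u(\bm H)=0$. Hence
\begin{align*}
 \ell_u(\bm Z)\le\tfrac12\big(b(\bm H)+t\,b(\bm Z)\big)^2
\end{align*}
for $t\neq0$, and by continuity for all $t$. If $b(\bm Z)\neq0$, some $t$
makes the right side zero. If $b(\bm Z)=0$, then
$\ell_u(\bm Z)=a(\bm Z)\le\JQ+\epsilon<0$. In both cases
$\ell_u(\bm Z)\le0$, and \eqref{eq:goal} follows by scaling $\bm z$.
\end{proof}

Exactness for $m=1$, which is \cite[Lemma~4]{hanna2026}, now comes as a
by-product. The derivation of \eqref{eq:goal} applies to any
$\bm Q\succ\bm 0$ and any real $\epsilon<-\JQ$. Every element of $\mathcal P$
is a sum of elements of $\mathcal P_1$, so $\ell_u\le0$ on $\mathcal P$, and
thus $\JS\le-\epsilon$. Letting $\epsilon$ increase to $-\JQ$ gives
$\JS\le\JQ$. The reverse inequality holds because
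$\mathcal P_1\subseteq\mathcal P$.

\subsection{Comparison and Scope}\label{sec:discussion}

The proof in \cite{hanna2026} is brief because it cites the following form of
the Farkas lemma. Let $\bm S,\bm T_i$ be symmetric $n\times n$ matrices such
that $\tr(\bm S\bm Y)<0$ for every nonzero $\bm Y\succeq\bm 0$ with all
$\tr(\bm T_i\bm Y)=0$. Then some $\bm S+\sum_iu_i\bm T_i$ is negative
definite.

This citation holds the whole difficulty, and Theorem~\ref{thm:main} in turn
implies it. Indeed, take $\bm Q=\bm I$, $\bm A=\bm I_n\otimes\bm S$ and
$\bm B_i=\bm I_n\otimes\bm T_i$. Program \eqref{eq:J} then depends only on the
sum $\bm Y$ of the $n$ diagonal blocks of $\bm Z$. For either cone, $\bm Y$
ranges over all positive semidefinite $n\times n$ matrices. Hence
$\JQ=\JS<0$, and $V_{\bm I}$ is a CLF by \eqref{eq:Vdot}.
Theorem~\ref{thm:main} provides an asymptotically stable $\bm A_{\bm u}$, which
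is symmetric and therefore negative definite. A comparison of proofs must thus
include the proof of the Farkas lemma.

The usual proof of that lemma has three stages. One establishes a separation
theorem, applies it to suitable convex sets, and then arranges that the
coefficient of $\bm S$ in the separating functional is nonzero and has the
right sign, so that one can divide by it. Lemma~\ref{lem:key} is about as long
as the first stage alone, and the other two shrink to the substitution
$\bm D=t\bm z\bm z^\top$. The drift has coefficient one from the start, and
infeasible programs need no separate treatment. For one input, the routes
through Pataki's bound or Dines' theorem require a further theorem. Here the
same lemma is used a second time.

Finally, the restriction to $m=1$ in Theorem~\ref{thm:single} cannot be
dropped in any dimension $N\ge2$. The standard pair of forms $z_1^2-z_2^2$ and
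$2z_1z_2$ shows this. Take $\bm A=\operatorname{diag}(2,-1,\dots,-1)$ and
\begin{align*}
 \bm B_1=\bm e_1\bm e_1^\top-\bm e_2\bm e_2^\top,\qquad
 \bm B_2=\bm e_1\bm e_2^\top+\bm e_2\bm e_1^\top.
\end{align*}
For $\bm Q=\bm I$, the two control coefficients vanish together only if
$z_1=z_2=0$, and there $\dot V_{\bm I}=-\|\bm z\|^2$. So $V_{\bm I}$ is a CLF.
However, every $\bm A_{\bm u}$ leaves the span of $\bm e_1,\bm e_2$ invariant
and has trace $1$ on it, so no constant input is stabilizing. The example does
not bear on the numerical evidence in \cite{hanna2026} that exactness is
common for large random systems.

\section{Conclusion}\label{sec:conclusion}

We gave a short, self-contained proof that a homogeneous bilinear system with
unconstrained inputs has a quadratic CLF exactly when a constant input
stabilizes it, provided that the SDP relaxation is exact or that $m=1$. In
both cases the input is $-\bm b(\bm Z_*)$, where $\bm Z_*$ maximizes
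$a-\frac12\|\bm b\|^2$ over a cone, and its descent property comes from
expanding a square.

\end{document}
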